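# The Price of Not Forgetting in On-line Model Selection: A Sharp Threshold for Two Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line variational Bayes (VB) methods and particle methods compare hidden-variable models through a free energy or an estimate of the evidence. They need only one pass because they do not return to the hidden variables of old observations. Sato (2000) found experimentally that his algorithm performs poorly unless old observations are discounted.

We determine the cost of this restriction for the choice between $N(0,I_d)$ and an equal mixture of $N(\pm\theta,I_d)$, where $\theta$ is drawn from a Gaussian prior with $|\theta|\approx\delta$. We let $d\to\infty$ and then $\delta\to0$. The exact evidence is known to select the mixture from $d/\delta^4$ observations. We prove that the threshold for undiscounted on-line free energies is $(2+o(1))\,d/\delta^6$. The lower bound allows any update rule, unlimited computation and $e^{o(d)}$ particles. If every assignment may be postponed by $\ell d/\delta^4$ observations with $\ell<1$, only the constant changes, and we find it exactly. With $\ell>1$, or with a suitable discount factor, $O(d\delta^{-4}\log(1/\delta))$ observations suffice.

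We also treat smooth, identifiable models of fixed dimension with finitely many hidden states. For learners with one particle and a fixed delay, the optimal penalty, on average over the true parameter, is the BIC penalty with the number of parameters replaced by $\mathrm{tr}(I_cI_o^{-1})$. Here $I_c$ and $I_o$ are the complete-data and observed-data Fisher information matrices, and $I_o$ is assumed nonsingular.

## 1 Introduction

Bayesian model selection ranks models by their evidence. With hidden variables, the evidence is a sum over all assignments of those variables. The VB method replaces its logarithm by a lower bound, the free energy of a trial distribution (Neal & Hinton 1998; Attias 1999).

Sato (2000) proposed to carry out this comparison on-line. In his free energy, each observation keeps the assignment that it received on arrival. Streaming VB (Broderick et al. 2013) has the same feature. So do sequential imputation and particle filters for mixtures (Kong et al. 1994; Fearnhead 2004), which retain several assignment histories. Sato observed that his method was slow without a discount factor, and attributed this to inaccurate early estimates. This raises a question about the whole approach. Can a better update rule, a larger mini-batch or more particles remove the need to forget?

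The earlier results that we know do not answer it. Stochastic approximation theory concerns the parameter estimates of particular recursions (Cappé & Moulines 2009). Manoel et al. (2017) study estimation error in mini-batch inference, and Ohn (2026) bounds the predictive regret of approximate posteriors. Hughes & Sudderth (2013) avoid stale assignments by revisiting the data, and Nagy & Orbán (2017) propose a store of raw observations for on-line model selection. For particle methods, path degeneracy is well documented (Kantas et al. 2015), and the bootstrap filter collapses in high dimensions (Bickel et al. 2008). These results concern specific algorithms. Golowich et al. (2026) treat all myopic particle filters in a different sampling problem, and obtain a particle lower bound that is nearly logarithmic in the horizon.

In this paper, we answer the question for the choice between one Gaussian and a symmetric pair, in high dimensions and at small separation $\delta$. Without discounting, every on-line free energy needs a factor of about $2/\delta^2$ more data than the exact evidence, and this factor is attained. Subexponentially many particles do not help. A delay improves the order only when it is about as long as the sample that solves the problem in batch. Discounting reduces the factor to $O(\log(1/\delta))$. We also derive the on-line counterpart of BIC for regular models.

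Besides standard inequalities, the proofs use two results on spiked random matrices, due to Miolane (2017) and Benaych-Georges & Nadakuditi (2012). Both are stated where they are used.

## 2 Free Energy of an On-line Learner

### 2.1 Evidence and free energy

Let $P(x,z|\theta)$ be a model whose hidden variable takes finitely many values, and let $P_0$ be the prior. For data $\mathbf x=x_{1:n}$ and assignments $\mathbf z=z_{1:n}$, put
$$P(\mathbf x,\mathbf z)=\int P_0(d\theta)\prod_{t=1}^nP(x_t,z_t|\theta),\qquad P(\mathbf x)=\sum_{\mathbf z}P(\mathbf x,\mathbf z).$$
The free energy of a distribution $Q$ on assignments is
$$F(Q)=\sum_{\mathbf z}Q(\mathbf z)\log\frac{P(\mathbf x,\mathbf z)}{Q(\mathbf z)}=\log P(\mathbf x)-\mathrm{KL}\big(Q\,\|\,P(\cdot|\mathbf x)\big).\tag{2.1}$$
This is the maximum of the usual VB free energy over all trial distributions $Q(\theta,\mathbf z)$ with marginal $Q(\mathbf z)$. Our negative results therefore hold whether or not the trial distribution is factorized. Our positive results use factorized ones.

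### 2.2 On-line learners

A *learner* outputs assignments $\mathbf Z$ as a function of $\mathbf x$ and an independent random seed $\omega$. Its free energy is $F(Q)$, where $Q$ is the law of $\mathbf Z$ given $\mathbf x$.

**Definition.** A learner has *width* $N$ and *lag* $L$ if, for every $t$, the prefix $Z_{1:t}$ belongs to a list of at most $N$ sequences determined by $\omega$ and $x_{1:\min(t+L,n)}$.

There is no restriction on computation or memory. The definition includes the following methods.

- Sato's undiscounted free energy, with his nominal sample size $T$ equal to $n$, uses
$$Q(\mathbf z)=\prod_tP(z_t|x_t,\bar\theta(t)),\tag{2.2}$$
where $\bar\theta(t)$ depends on earlier data. It has width 1 and lag 0.
- Streaming VB with mini-batches of size $L+1$ has width 1 and lag $L$.
- A particle filter or beam search with $N$ assignment histories has width $N$, whatever its proposal and resampling rule. Redrawing the last $L$ assignments, as in Doucet et al. (2006), gives lag $L$.

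Particle methods also report an estimate $\hat P\ge0$ of the evidence, computed from $(\omega,\mathbf x)$. We call it *proper* if
$$E\big[\hat P\,1\{\mathbf Z=\mathbf z\}\mid\mathbf x\big]\le P(\mathbf x,\mathbf z)\quad\text{for all }\mathbf z.\tag{2.3}$$
The standard sequential Monte Carlo estimate satisfies (2.3) with equality when $\mathbf Z$ is drawn from the final weighted particles (Del Moral 2004). The sum of $P(\mathbf x,\mathbf z)$ over a beam is also proper, with $\mathbf Z$ drawn in proportion to the summands.

### 2.3 Large sample limit

We first consider a fixed model with $\theta\in\Theta\subset\mathbb R^K$. We call it *regular* if the following conditions hold.

- $\Theta$ is compact and convex with nonempty interior, and the prior density is continuous and positive.
- $\log P(x,z|\theta)$ is $C^3$ in $\theta$. Its first three derivatives are bounded by some $B(x)\ge1$ with $\int B^r\sup_\theta P(x|\theta)\,d\mu(x)<\infty$ for all $r$, where $\mu$ is the reference measure.
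- The map $\theta\mapsto P(x|\theta)$ is one-to-one, and its Fisher information $I_o(\theta)$ is nonsingular.

Let $I_c(\theta)$ be the Fisher information of $P(x,z|\theta)$. Define
$$K^*(\theta)=\mathrm{tr}(I_cI_o^{-1}),\qquad R_n(\theta)=E_\theta\big[\log P(\mathbf x|\theta)-F(Q)\big].$$

**Theorem 1.** *Let the model be regular. Let $\nu$ be a smooth density, compactly supported in the interior of $\Theta$, with $\int\nu|\nabla\log\nu|^r<\infty$ for all $r$. Every sequence of learners of width 1 and fixed lag satisfies*
$$\liminf_{n\to\infty}\frac1{\log n}\int R_n\,\nu\,d\theta\ \ge\ \frac12\int K^*\nu\,d\theta .$$
*The learner (2.2), with $\bar\theta(t)$ the maximum likelihood estimator from $x_{1:t-1}$, has $R_n(\theta)\le(K^*(\theta)/2+o(1))\log n$ at every interior $\theta$.*

The proof is in Appendix A. The exact evidence has $K$ in place of $K^*$. If $r_1,\dots,r_K$ are the local convergence rates of the EM algorithm (Dempster et al. 1977), then $K^*=\sum_i(1-r_i)^{-1}$. An on-line learner thus pays for each parameter in proportion to the relaxation time of EM.

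The same trace appears in AIC-type criteria for incomplete data (Shimodaira 1994), and in the error of maximum likelihood estimation of hidden variables (Yamazaki 2014). It can diverge when two mixture units merge, which is where model selection is difficult. We now turn to that situation.

## 3 On-line Model Selection

### 3.1 One unit or two

We compare two models on $\mathbb R^d$:
$$M_1:\ x_t=\xi_t,\qquad M_2:\ x_t=z_t\theta+\xi_t,\quad\theta\sim N\big(0,(\delta^2/d)I\big).$$
The $\xi_t\sim N(0,I)$ and the uniform signs $z_t=\pm1$ are independent. We write
$$s=\delta^2,\qquad n_0=d/\delta^4,\qquad n=\lfloor\tau n_0\rfloor.$$
"With high probability" (w.h.p.) refers to $d\to\infty$ with $\delta$ and $\tau$ fixed.

Let $\Delta F=F(Q)-\log P(\mathbf x|M_1)$, where $F$ is computed in $M_2$. A learner selects $M_2$ when $\Delta F>0$. We have $\Delta F=\sum_{\mathbf z}Q\log(W/Q)$, where
$$W(\mathbf z)=2^{-n}\int P_0(d\theta)\exp\Big[\sum_tz_t\,\theta\cdot x_t-\frac n2|\theta|^2\Big].\tag{3.1}$$
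The exact Bayes factor is $\mathrm{BF}_n=\sum_{\mathbf z}W(\mathbf z)$, and $\Delta F\le\log\mathrm{BF}_n$.

Let $\psi(r)=E\log\cosh(r+\sqrt r\,g)-r/2$, with $g\sim N(0,1)$. Miolane's formula implies that under $M_2$, in probability (see Appendix B),
$$\frac1d\log\mathrm{BF}_n\to\Lambda_s(\tau)=\sup_{0\le q<1}\Big\{\frac{\tau\,\psi(sq)}{s^2}+\frac{q+\log(1-q)}2\Big\}.\tag{3.2}$$
Since $\psi(r)=r^2/4+O(r^3)$, the limit is positive for $\tau>1$. It is zero for fixed $\tau<1$ and small $s$.

For $\tau>1$, choose $0<c<\Lambda_s(\tau)$. Then
$$P(\mathrm{BF}_n>1\mid M_1)\le e^{-cd}+P(\mathrm{BF}_n\le e^{cd}\mid M_2)\to0 .$$
Thus the exact evidence selects the correct model under both hypotheses. Every free energy also selects $M_1$ when $M_1$ is true. It remains to ask when a learner selects $M_2$, so **from now on the data come from $M_2$**.

### 3.2 Threshold without a discount factor

For $0\le\ell<1$, define
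$$\kappa(\ell)=\Big(\int_0^1\frac{y\,dy}{1-\ell y}\Big)^{-1}=\frac{\ell^2}{-\log(1-\ell)-\ell},\qquad\kappa(0)=2.\tag{3.3}$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $\ell\in[0,1)$. There are $\delta_0,c>0$ such that the following holds for every fixed $\delta\in(0,\delta_0)$, with $L=\lfloor\ell n_0\rfloor$.*

*(i) Let $1\le\tau\le(1-\varepsilon)\kappa(\ell)/\delta^2$. Every sequence of learners of lag $L$ and width $e^{o(d)}$ has $\Delta F\le-cd$ w.h.p. Every proper estimate from such learners has $\hat P\le e^{-cd}P(\mathbf x|M_1)$ w.h.p.*

*(ii) Let $\tau\ge(1+\varepsilon)\kappa(\ell)/\delta^2$. There is a learner of the form (2.2), with width 1 and lag $L$, for which $\Delta F\ge cd$ w.h.p.*

The threshold is therefore $\kappa(\ell)d/\delta^6$ to leading order in $\delta$. Between $d/\delta^4$ and this threshold, the exact evidence favors $M_2$ by an exponential factor, while all these learners favor $M_1$ by an exponential factor.

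The order has an informal explanation. Until time $n_0$, the direction of $\theta$ is unknown. Each assignment made in this period loses about $\delta^2$, for a total of $d/\delta^2$. Each later observation gains only about $\delta^4$. The proof must also exclude learners that hedge, select among histories, or settle on a parameter suited to their earlier mistakes.

### 3.3 Discount factor

Sato's discounted free energy weights observation $t$ in proportion to $\prod_{k=t+1}^n\lambda(k)$, with $0\le\lambda(k)\le1$, and the weights sum to $T$. Take $\lambda(\lfloor2n_0\rfloor+1)=0$, all other $\lambda(k)=1$, and $T=n-\lfloor2n_0\rfloor$. The result is the ordinary free energy of the last $T$ observations. Let $\Delta F^\lambda$ be its difference from their log probability under $M_1$.

**Theorem 3.** *For every sufficiently small fixed $\delta$, learners of the form (2.2) and width 1 achieve the following w.h.p.*

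*(i) With lag 0 and the above discount factor, $\Delta F^\lambda\ge d$ when $\tau\ge17\log(1/\delta)$.*

*(ii) With lag $\lfloor\ell n_0\rfloor$, $\ell>1$, and no discount factor, $\Delta F\ge d$ when $\tau\ge5(1-1/\ell)^{-2}\log(1/\delta)$. Here the bound on $\delta$ depends on $\ell$.*

By Sec. 3.1, applied to the retained observations, both rules also select $M_1$ w.h.p. when it is true. They use Sato's criterion, but compute $\bar\theta(t)$ from the empirical second moment matrix instead of by his recursion.

## 4 Failure Below the Threshold

We prove Theorem 2(i) by finding a set of assignments that contains the learner's output but has exponentially small total weight $W$. First-moment barriers for on-line algorithms have been used in random discrepancy problems (Gamarnik et al. 2023).

Let $u$ be the true parameter and $e=u/|u|$, so that $|u|^2\to s$ in probability. In this section, $o(\cdot)$ refers to $d\to\infty$.

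### 4.1 Information available at a given time

**Lemma 1.** *Fix $\tau'>0$ and $p>(1-1/\tau')_+$, and let $s$ be sufficiently small. If $\tau'<1$, the bound on $s$ does not depend on $p$. Consider a list of $e^{o(d)}$ subspaces of bounded dimension, determined by $\omega$ and the first $\lfloor\tau'n_0\rfloor$ observations. W.h.p., the projection of $e$ on each of them has squared norm at most $p$.*

The proof is in Appendix B.

### 4.2 Assignments that a learner can reach

Take an integer $J$ with $J/(J+1)>\ell$. For $i=0,\dots,J$, put
$$\tau_i=\frac J{J+1-i},\qquad h_i=\frac1{\tau_i-\ell},\qquad t_i=\lfloor(\tau_i-\ell)n_0\rfloor.\tag{4.1}$$
Then $\tau_0<1$ and $1-1/\tau_i=(i-1)/J$. The quantity $H=J^{-1}\sum_{i=0}^Jh_i$ converges to the integral in (3.3) as $J\to\infty$. We fix $J$ so that $\kappa H\le1+\varepsilon/8$, where $\kappa=\kappa(\ell)$.

Put $t_{-1}=0$ and $m_i=t_i-t_{i-1}$. For an assignment $\mathbf z$, and for those $i$ with $\tau_i\le\tau$, define
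$$y_t=z_tx_t,\qquad S_i=\sum_{t_{i-1}<t\le t_i}y_t,\qquad v=S_0/|S_0|.$$
Let $\Pi_i$ be the projection on the span of $S_0,\dots,S_i$, and let $m=n-t_0-L$. For $\eta>0$, let $A$ be the set of assignments satisfying
$$|\Pi_0e|^2\le\eta,\qquad|\Pi_ie|^2\le i/J\quad(i\ge1),\tag{4.2}$$
$$|S_0|\le2t_0,\qquad\sum_{t>t_0+L}(y_t\cdot v)^2\le(1+\eta)m.\tag{4.3}$$

**Lemma 2.** *For small $s$, there is a sequence $\eta=\eta_d\to0$ such that $\mathbf Z\in A$ w.h.p.*

*Proof.* First fix $\eta$. The prefix $Z_{1:t_i}$ lies in a list determined by time $t_i+L\le\tau_in_0$, so Lemma 1 gives (4.2). Since $\tau_0<1$, the bound on $s$ does not depend on $\eta$.

For small $s$, the matrix of the first $t_0$ observations has norm at most $2\sqrt{t_0}$ w.h.p. This gives $|S_0|\le2t_0$ for all $\mathbf z$.

Now condition on $u$, $\omega$ and $x_{1:t_0+L}$. W.h.p., all $e^{o(d)}$ candidates for $v$ satisfy $(v\cdot u)^2\le\eta/2$. For each candidate, the sum in (4.3) equals $\sum(x_t\cdot v)^2$. This is a noncentral $\chi^2_m$ variable with mean at most $(1+\eta/2)m$, so it exceeds $(1+\eta)m$ with exponentially small probability. A union bound gives (4.3). Finally, let $\eta$ tend to zero slowly enough. ∎

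The next inequality bounds how close the block means of a reachable assignment can stay to one vector correlated with the truth. It is the source of the constant $\kappa$.

**Lemma 3.** *Let $\tau\ge J$ and $\mathbf z\in A$. For every $a\in\mathbb R^d$,*
$$|a\cdot e|\le\sqrt\eta\,|a|+\Big(\frac1J\sum_{i=0}^J\frac1{t_i}\Big)^{1/2}\Big(\sum_{i=0}^J\frac{|S_i-m_ia|^2}{m_i}\Big)^{1/2}.$$

*Proof.* Put $\Pi_{J+1}=I$, $a_i=(\Pi_{i+1}-\Pi_i)a$ and $p_i=|\Pi_ie|^2$. Since $(I-\Pi_i)S_i=0$,
$$\sum_i\frac{|S_i-m_ia|^2}{m_i}\ge\sum_im_i|(I-\Pi_i)a|^2=\sum_it_i|a_i|^2 .$$
With the convention $1/t_{J+1}=0$, summation by parts and (4.2) give
$$\sum_{i=0}^J\frac{p_{i+1}-p_i}{t_i}\le\sum_{i=0}^Jp_{i+1}\Big(\frac1{t_i}-\frac1{t_{i+1}}\Big)\le\frac1J\sum_{i=0}^J\frac1{t_i}.$$
Apply the Cauchy–Schwarz inequality to $|a\cdot e|\le\sqrt{p_0}\,|a|+\sum_i|a_i|\sqrt{p_{i+1}-p_i}$. ∎

### 4.3 Evidence carried by these assignments

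Condition on $u$. We may assume $\big||u|^2-s\big|\le\eta$. Let $\phi$ be the standard normal density. Then
$$P(y|u)\,e^{\theta\cdot y-|\theta|^2/2}=\frac12\sum_{\zeta=\pm1}e^{\zeta\theta\cdot u}\,\phi(y-\theta-\zeta u).$$
The density $P(x|u)$ is even, and membership in $A$ depends only on $u$ and the $y_t$. Writing $W(A)=\sum_{\mathbf z\in A}W(\mathbf z)$, we obtain
$$E[W(A)\mid u]=\int P_0(d\theta)\,M(\theta),\qquad M(\theta)=\cosh^n(\theta\cdot u)\,\tilde P_\theta(A).\tag{4.4}$$
Under $\tilde P_\theta$, the vectors $y_t=\theta+\zeta_tu+\xi_t$ are independent, and the signs $\zeta_t$ have mean $\tanh(\theta\cdot u)$.

The mean of $y_t$ is $\tilde\theta=\theta+\tanh(\theta\cdot u)\,u$. It satisfies $|\tilde\theta|\ge|\theta|$ and $|\tilde\theta\cdot e|\ge|\theta\cdot e|$. By Hoeffding's lemma, $y_t-\tilde\theta$ is sub-Gaussian with variance proxy $\sigma^2=1+|u|^2$. We take $s$ small enough that $\sigma^2\le1+\varepsilon/8$. The variables $D_i=|S_i-m_i\tilde\theta|^2/m_i$ are independent, and
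$$\tilde E_\theta\exp\big(\beta D_i/2\sigma^2\big)\le(1-\beta)^{-d/2}\qquad(0<\beta<1).\tag{4.5}$$

We now choose constants, depending only on $\varepsilon$ and $\ell$, in the following order.

- Put $C_1=\frac{J+1}2\log(8/\varepsilon)$.
- Choose $\rho\in(0,1)$ so that $P_0(|\theta|^2\le\rho s)\le e^{-(C_1+1)d}$. This is possible because the probability is at most $\exp[\frac d2(1+\log\rho)]$.
- Choose $\tau^*\ge J$ so that $(\varepsilon/3)(\tau^*-1)\rho^2/40\ge C_1+1$.

Since $M(\theta)\le e^{n|\theta||u|}$ and the prior is Gaussian, there is $R=R(s,\tau)$ such that the region $|\theta|>R$ contributes at most $e^{-d}$ to (4.4). The estimates below are uniform over $|\theta|\le R$.

**Correlation with the truth.** Put $C=C_1$ if $\tau\ge\tau^*$, and $C=0$ otherwise. We claim that
$$\tilde P_\theta(A)\le\exp\Big[Cd-\Big(1+\frac\varepsilon2\Big)\frac n2(\theta\cdot u)^2+o(d)\Big].\tag{4.6}$$

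Suppose that $\tau\ge\tau^*$. On $A$, Lemma 3 gives $\sum_iD_i\ge n_0(\tilde\theta\cdot e)^2/H-o(d)$. By (4.5) with $\beta=1-\varepsilon/8$,
$$\tilde P_\theta(A)\le\exp\Big[C_1d-\Big(1-\frac\varepsilon8\Big)^3\frac{\kappa n_0}2(\theta\cdot e)^2+o(d)\Big].$$
The assumption on $\tau$ gives $n|u|^2\le(1-\varepsilon)\kappa n_0+o(d)$. Also $(1+\varepsilon/2)(1-\varepsilon)\le(1-\varepsilon/8)^3$. This proves (4.6).

Suppose that $\tau<\tau^*$. On $A$, we have $|S_0\cdot e|\le2\sqrt\eta\,t_0=o(d)$. The one-dimensional sub-Gaussian tail bound gives
$$\tilde P_\theta(A)\le\exp\big[-t_0(\theta\cdot e)^2/2\sigma^2+o(d)\big].$$
This implies (4.6) once $s$ is so small that $\tau_0-\ell\ge3\tau^*s$.

Since $\cosh r\le e^{r^2/2}$ and $(\varepsilon/2)/(1+\varepsilon/2)\ge\varepsilon/3$, it follows from (4.6) that
$$M(\theta)\le e^{Cd+o(d)}\,\tilde P_\theta(A)^{\varepsilon/3}.\tag{4.7}$$

**Length of the parameter.** Let $|\theta|^2\ge\rho s$, and put $b=\rho s/2$. On $A$, we have $v\cdot u=o(1)$. We split $A$ into two parts.

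If $(\theta\cdot v)^2\le b$, then
$$D_0\ge t_0\big(|\tilde\theta|^2-(\tilde\theta\cdot v)^2\big)\ge t_0\,(b-o(1)).$$
By (4.5) with $\beta=1/2$, this part has probability at most $\exp(d-t_0b/8)$ for large $d$.

If $(\theta\cdot v)^2>b$, condition on the first block and on all $\zeta_t$. The $m$ variables $y_t\cdot v$ in (4.3) are then independent and normal, with unit variance and squared mean at least $b-o(1)$. Chernoff's bound with parameter $b/4$ bounds the probability of (4.3) by
$$\exp\Big\{m\Big[\frac b4-\frac12\log\Big(1+\frac b2\Big)-\frac{b^2/4}{1+b/2}\Big]+o(d)\Big\}\le e^{-mb^2/10+o(d)}.$$
Adding the two parts gives
$$\tilde P_\theta(A)\le\exp\Big[d-\frac{(\tau_0-\ell)\rho}{16s}\,d\Big]+\exp\Big[-\frac{(\tau-\tau_0)\rho^2}{40}\,d+o(d)\Big].\tag{4.8}$$

We substitute these bounds into (4.4). By (4.7) and the choice of $\rho$, the ball $|\theta|^2<\rho s$ contributes at most $e^{-d+o(d)}$. For small $s$, so does the first term of (4.8). If $\tau\ge\tau^*$, so does the second term, by the choice of $\tau^*$. If $1\le\tau<\tau^*$, then $C=0$, and the second term contributes at most $\exp[-\varepsilon(1-\tau_0)\rho^2d/120+o(d)]$.

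Hence $E[W(A)\mid u]\le e^{-3cd}$ for large $d$, with $c=c(\varepsilon,\ell)>0$. By Markov's inequality,
$$W(A)\le e^{-2cd}\quad\text{w.h.p.}\tag{4.9}$$

### 4.4 Free energy and evidence estimates

The seed is independent of $(u,\mathbf x)$, so $Q(A^c)=P(\mathbf Z\notin A\mid u,\mathbf x)$. By Lemma 2, this tends to zero in probability. The log-sum inequality gives
$$\Delta F\le Q(A)\log W(A)+Q(A^c)\log\mathrm{BF}_n+\log2 .$$
By (3.2) and (4.9), $\Delta F\le-cd$ w.h.p.

For a proper estimate, (2.3) gives
$$E\big[\hat P\,1\{\mathbf Z\in A\}\mid u,\mathbf x\big]\le W(A)\,P(\mathbf x|M_1).$$
Markov's inequality, (4.9) and Lemma 2 complete the proof of Theorem 2(i). ∎

## 5 Learners That Select the Mixture

### 5.1 Lower bound for the free energy

Take (2.2) and the trial distribution $N(a,(n+d/s)^{-1}I)$ for $\theta$. The KL divergence between the sign distributions proportional to $e^{zr'}$ and $e^{zr}$ is at most $(r-r')^2/2$. Therefore, for every $a$,
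$$\Delta F\ge\sum_t\Big[\log\cosh(a\cdot x_t)-\frac{|a|^2}2-\frac{((a-\bar\theta(t))\cdot x_t)^2}2\Big]-\frac d2\log\Big(1+\frac{ns}d\Big)-\frac{d|a|^2}{2s}.\tag{5.1}$$

Divide the first $\bar\tau n_0$ observations into finitely many blocks, whose lengths $k_i$ are fixed positive multiples of $n_0$ up to rounding. Let $\bar\theta(t)=\sqrt s\,b_i$ on block $i$, and $\bar\theta(t)=a=\sqrt s\,b$ afterwards. Assume that $b$ and the $b_i$ have norm at most 1 and depend only on the observations in these blocks. Appendix C shows that, for small $s$ and $\tau>\bar\tau$, w.h.p.
$$\frac{\Delta F}d\ge(\tau-\bar\tau)\Big[\frac{(b\cdot e)^2}2-\frac{|b|^4}4-C's\Big]-\frac1{2s}\sum_i\frac{k_i}{n_0}|b-b_i|^2-\frac12\log\Big(1+\frac\tau s\Big)-C'.\tag{5.2}$$
The constant $C'$ does not depend on $s$ or $\tau$.

We obtain directions from principal components. Let $v$ be the leading unit eigenvector of $\sum_{t\le k}x_tx_t^T$, where $k/n_0\to\tau'>1$ and $k\ge d$. Benaych-Georges & Nadakuditi (2012, Sec. 3.1) prove that, in our notation,
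$$(v\cdot e)^2\to\frac{1-1/\tau'}{1+s/\tau'}\quad\text{in probability.}\tag{5.3}$$
They take a signal of fixed norm. The fluctuation of $|u|$ does not affect the limit, because the leading singular value is separated from the others.

In the rest of this section, $o(1)$ denotes a quantity that is bounded w.h.p. by a function of $s$ tending to zero with $s$.

### 5.2 Optimal undiscounted learner

Use the times (4.1). Choose $J$ so that $G=J^{-1}\sum_{i=2}^Jh_i$ satisfies $(1+\varepsilon)\kappa G\ge1+\varepsilon/2$. For $2\le i\le J$, let $v_i$ be the leading eigenvector from the first $t_i+L$ observations. Choose signs so that consecutive $v_i$ have nonnegative inner product. Put $q_i=(i-1)/J$.

By (5.3), $(v_i\cdot e)^2=q_i+o(1)$. By Lemma 1, the projection of $e$ on the span of $v_2,\dots,v_i$ has squared norm at most $q_i+o(1)$. That projection is therefore $(v_i\cdot e)v_i+o(1)$. Taking its inner product with $v_j$ gives
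$$v_j\cdot e=(v_i\cdot e)(v_i\cdot v_j)+o(1)\qquad(j\le i).$$
In particular, all the $v_i\cdot e$ have the same sign. We take it to be positive, since (5.2) is even in $e$.

Put $w_i=\sqrt{q_i}\,v_i-\sqrt{q_{i-1}}\,v_{i-1}$, with the second term absent for $i=2$. Then
$$w_i\cdot w_j=\frac{1\{i=j\}}J+o(1),\qquad w_i\cdot e=\frac1J+o(1).$$
For a small constant $\gamma>0$, define
$$b_1=0,\qquad b_i=\gamma\sum_{j=2}^ih_jw_j,\qquad b=b_J.\tag{5.4}$$
The learner uses $b_1$ up to time $t_2$, then $b_i$ on $(t_i,t_{i+1}]$, and $b$ after $t_J$. It has width 1 and lag $L$. Each new direction $w_j$ receives a weight inversely proportional to the number of assignments already fixed without it.

We apply (5.2) with $\bar\tau=J$, treating $(t_J,t_J+L]$ as a final block when $\ell>0$. The relations for the $w_i$ give
$$(b\cdot e)^2=\gamma^2G^2+o(1),\qquad|b_i|\le\frac\gamma{1-\ell}+o(1),$$
$$\sum_i\frac{k_i}{n_0}|b-b_i|^2=\frac{\gamma^2}J\sum_{j=2}^J(\tau_j-\ell)h_j^2+o(1)=\gamma^2G+o(1).$$
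Choose $\gamma$ small, and then $s$ small, so that $|b_i|\le1$ and the bracket in (5.2) is at least $(1-\varepsilon/8)\gamma^2G^2/2$. If $\tau s\ge(1+\varepsilon)\kappa$, then $1/s\le(1-\varepsilon/3)\tau G$. Hence
$$\frac{\Delta F}d\ge\frac{\tau\gamma^2G^2}2\Big(\frac\varepsilon3-\frac\varepsilon8-o(1)\Big)-\frac12\log\Big(1+\frac{\tau^2}\kappa\Big)-C'.$$
Since $\tau\ge\kappa/s$, the right side exceeds 1 for small $s$. Taking $c\le1$ proves Theorem 2(ii). ∎

### 5.3 Long lag and discounting

For $\ell>1$, put $q=1-1/\ell$. Let $v$ be the leading eigenvector from the first $L$ observations, and use $b=\sqrt q\,v$ for every assignment. The sum in (5.2) vanishes, so
$$\frac{\Delta F}d\ge(\tau-\ell)\Big(\frac{q^2}4-o(1)\Big)-\log\frac1\delta-\frac12\log(1+\tau)-C'.\tag{5.5}$$
This proves Theorem 3(ii).

For Theorem 3(i), compute $v$ from the first $\lfloor2n_0\rfloor$ observations, and use $b=v/\sqrt2$ afterwards. The earlier assignments have weight zero and may be arbitrary. The same calculation on the retained observations gives (5.5) for $\Delta F^\lambda$, with $\ell=2$ and $q^2/4=1/16$. ∎

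## 6 Conclusion

We determined how much data an undiscounted on-line free energy needs to detect a weak symmetric mixture in high dimensions. The threshold is $2d/\delta^6$ to leading order, compared with $d/\delta^4$ for the exact evidence. Subexponentially many particles leave it unchanged. A lag equal to a fixed fraction of the batch threshold changes only its constant, whereas discounting recovers the batch order up to a logarithm. In this problem, the need to forget that Sato observed in one algorithm belongs to the entire class.

The lower bound concerns free energies and proper evidence estimates. It does not apply to other one-pass tests, such as thresholding the leading eigenvalue, or to samplers that freely redraw old assignments. The threshold for mixtures with more units or unknown covariances remains open.

## Appendix A

We prove Theorem 1. Let $\mathcal L_n$ be the log-likelihood, $\hat\theta_n$ a maximizer, $\bar B=n^{-1}\sum_tB(x_t)$ and $I_m=I_c-I_o$.

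**Likelihood bounds.** Regularity and compactness give $c>0$ such that
$$\int\sqrt{P(x|\theta)P(x|\theta')}\,d\mu\le e^{-c|\theta'-\theta|^2/2}.$$
Thus $Y(\theta')=\mathcal L_n(\theta')-\mathcal L_n(\theta)+cn|\theta'-\theta|^2$ satisfies $E_\theta e^{Y(\theta')/2}\le1$. A net of mesh $1/n$ has $O(n^K)$ points, and $Y$ changes by $O(\bar B)$ within one mesh. A union bound shows that $\sup Y=O(\log n)$ in every $L^r$, uniformly in $\theta$.

Restricting the evidence integral to $|\theta'-\theta|\le1/n$ gives $\log P(\mathbf x)\ge\mathcal L_n(\theta)-K\log n-O(\bar B)$. Consequently, in every $L^r$,
$$n|\hat\theta_n-\theta|^2=O(\log n),\qquad\Xi:=\log\int e^{cn|\theta'-\theta|^2}P(d\theta'|\mathbf x)=O(\log n).\tag{A.1}$$

**Decomposition.** For the lower bound, let $E$ include the average over $\theta\sim\nu$. By (2.1),
$$\int R_n\nu=E[\mathcal L_n(\theta)-\log P(\mathbf x)]+E\,\mathrm{KL}(Q\|P(\cdot|\mathbf x)).\tag{A.2}$$
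The first term is at least the mutual information between $\theta$ and $\mathbf x$. By (A.1) and the Gaussian maximum entropy bound, this is at least $\frac K2\log n-O(\log\log n)$.

**Replacing the posterior by the true parameter.** Let $m=\lfloor n/\log n\rfloor$. Write $Q_m$, $\bar P$ and $P_\theta$ for the laws of $z_{1:m}$ under $Q$, $P(\cdot|\mathbf x)$ and $P(\cdot|\mathbf x,\theta)$. For fixed $p>1$, data processing and the variational formula for KL divergence give
$$\mathrm{KL}(Q\|P(\cdot|\mathbf x))\ge\mathrm{KL}(Q_m\|\bar P)\ge\Big(1-\frac1p\Big)\mathrm{KL}(Q_m\|P_\theta)-\frac1p\log E_{P_\theta}(\bar P/P_\theta)^p.\tag{A.3}$$
The log ratio $\log[P(z_t|x_t,\theta')/P(z_t|x_t,\theta)]$ has nonpositive mean under $P_\theta$, and modulus at most $2B(x_t)|\theta'-\theta|$. Put $V=2p^2\sum_{t\le m}B(x_t)^2$. Jensen's inequality and Hoeffding's lemma give
$$\log E_{P_\theta}(\bar P/P_\theta)^p\le\log\int e^{V|\theta'-\theta|^2}P(d\theta'|\mathbf x)\le\frac{V\Xi}{cn}+V\,\mathrm{diam}(\Theta)^2\,1\{V>cn\}.$$
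The first term has expectation $O(1)$ by (A.1). So does the second, because $EV=O(m)=o(n)$ and $\mathrm{Var}\,V=O(m)$, conditionally on $\theta$.

Since $P_\theta$ is a product measure,
$$E\,\mathrm{KL}(Q_m\|P_\theta)\ge\sum_{t\le m}\mathcal D_t,\qquad\mathcal D_t=E\,\mathrm{KL}\big(q_t\,\|\,P(\cdot|x_t,\theta)\big).$$
Here $q_t$ is the marginal of $z_t$ under $Q$. It depends only on $x_{1:k}$, where $k=t+L$.

**Cost of one assignment.** We adapt the proof of the van Trees inequality (Gill & Levit 1995). Put
$$U=\nabla_\theta\log[\nu(\theta)P(x_{1:k}|\theta)],\qquad\varphi(z)=\nabla_\theta\log P(z|x_t,\theta),\qquad f(z)=k^{-1}U^TI_o^{-1}\varphi(z),$$
and $\chi=E\,\mathrm{tr}(I_o^{-1}I_m)$. Let $\langle\cdot\rangle$ denote expectation under $P(z|x_t,\theta)$. Then $\langle\varphi\rangle=0$, and $\langle-\nabla\varphi\rangle=\langle\varphi\varphi^T\rangle$ has mean $I_m$ given $\theta$. The variational formula gives
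$$\mathcal D_t\ge E\,E_{q_t}f-E\log\langle e^f\rangle.$$

Integrate the first term by parts in $\theta$, and then replace $q_t$ by $P(\cdot|x_t,\theta)$. The inequalities of Pinsker and Cauchy–Schwarz bound the error, so
$$E\,E_{q_t}f=-k^{-1}E\,E_{q_t}\mathrm{div}_\theta(I_o^{-1}\varphi)\ge k^{-1}\big(\chi-O(\sqrt{\mathcal D_t})\big).$$

For the second term, $\log\langle e^f\rangle\le\frac12\langle f^2\rangle+O(\max_z|f|^3)$, and $E\max_z|f|^3=O(k^{-3/2})$. Given $\theta$, the sum of the $k-1$ scores in $U$ other than that of $x_t$ is centered, is independent of $x_t$, and has covariance $(k-1)I_o$. Thus $E\langle f^2\rangle=\chi/k+O(k^{-2})$.

If $\mathcal D_t\le\chi/2k$, then $\sqrt{\mathcal D_t}=O(k^{-1/2})$. In either case, therefore, $\mathcal D_t\ge\chi/2k-O(k^{-3/2})$. Sum over $t\le m$, substitute into (A.2) and (A.3), and let $n\to\infty$ and then $p\to\infty$. Since $K^*=K+\mathrm{tr}(I_o^{-1}I_m)$, this proves the lower bound.

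**Attainment.** Fix an interior $\theta$. By (A.1), $\hat\theta_t$ is interior except on an event of probability $O(t^{-r})$, for every $r$. Expanding the likelihood equation gives
$$\hat\theta_t-\theta=t^{-1}I_o^{-1}\nabla\mathcal L_t(\theta)+O_{L^2}(t^{-1}\log t).$$
As $x_{t+1}$ is independent of $\hat\theta_t$, a Taylor expansion yields
$$E_\theta\,\mathrm{KL}\big(P(\cdot|x_{t+1},\hat\theta_t)\,\|\,P(\cdot|x_{t+1},\theta)\big)=\frac{\mathrm{tr}(I_o^{-1}I_m)+o(1)}{2t}.$$
To bound $F(Q)$ from below, use the uniform parameter distribution on the ball of radius $n^{-1/2}$ around $\theta$. The linear terms average to zero, so
$$F(Q)\ge\mathcal L_n(\theta)-\sum_t\mathrm{KL}\big(q_t\|P(\cdot|x_t,\theta)\big)-\frac K2\log n-O(\bar B).$$
Taking expectations completes the proof. ∎

## Appendix B

**Derivation of (3.2).** We use Theorem 1 of Miolane (2017), with one standard Gaussian factor and one factor of uniform signs. The roles of the factors can be interchanged by transposing the data matrix. For $n/d\to\alpha$, the theorem states that
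$$\frac1dE\log\mathrm{BF}_n\to\sup_{q\ge0}\inf_{r\ge0}\Big\{\alpha\psi(sq)+\frac{r-\log(1+r)}2-\frac{rq}2\Big\}.$$
For $q<1$, the infimum is attained at $r=q/(1-q)$. For $q\ge1$, it is $-\infty$. The limit is therefore $\Lambda_s(\tau)$.

For concentration, note that $\mathrm{BF}_n$ is even in each $x_t$. We may thus take $x_t=\sqrt{s/d}\,g+\xi_t$, with $g\sim N(0,I)$. The gradient of $\log\mathrm{BF}_n$ in $x_t$ is $E[z_t\theta|\mathbf x]$, whose mean squared norm is at most $s$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}(\log\mathrm{BF}_n)\le s\,(n+sn^2/d)=O(d).$$
This proves (3.2).

The expansion of $\psi$ also shows that $\Lambda_s\to\Lambda_0$ as $s\to0$, where
$$\Lambda_0(\tau)=\sup_{0\le q<1}\Big\{\frac{\tau q^2}4+\frac{q+\log(1-q)}2\Big\},\qquad\Lambda_0'(\tau)=\frac{(1-1/\tau)_+^2}4.$$
Since $q+\log(1-q)\le-q^2/2$, we have $\Lambda_s(\tau)=0$ for fixed $\tau<1$ and small $s$. Finally, $\psi(r)>0$ for $r>0$, because it is the KL divergence of the equal mixture of $N(\pm\sqrt r,1)$ from $N(0,1)$.

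**Proof of Lemma 1.** The argument is a predictive form of the usual relation between overlap and the slope of the free energy. Choose $p'$ strictly between $(1-1/\tau')_+$ and $p$. Replace each subspace by a sufficiently fine net of its unit sphere, of bounded size. It suffices to show that w.h.p. none of the resulting $e^{o(d)}$ unit vectors has $(v\cdot u)^2\ge p's$.

There is $\tau''>\tau'$ such that, for small $s$,
$$(\tau''-\tau')\,\psi(p's)/s^2>\Lambda_s(\tau'')-\Lambda_s(\tau').\tag{B.1}$$
If $\tau'<1$, take $\tau''=(1+\tau')/2$. The right side then vanishes for all $s$ below a bound independent of $p'$. If $\tau'\ge1$, use $\Lambda_0'(\tau')<p'^2/4$ and take $\tau''$ close to $\tau'$.

Put $k'=\lfloor\tau'n_0\rfloor$ and $k''=\lfloor\tau''n_0\rfloor$. For each listed vector $v$, let $a=\sqrt{p's}\,v$ and
$$R(v)=\prod_{k'<t\le k''}\cosh(a\cdot x_t)\,e^{-|a|^2/2}.$$
The average $\bar R$ over the list is a conditional density for these observations, relative to their law under $M_1$. Their true conditional density given $(\omega,x_{1:k'})$ is $\mathrm{BF}_{k''}/\mathrm{BF}_{k'}$. Hence $E[\bar R\,\mathrm{BF}_{k'}/\mathrm{BF}_{k''}]=1$. Markov's inequality, (3.2) and the size of the list give
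$$\max_v\log R(v)\le d\,[\Lambda_s(\tau'')-\Lambda_s(\tau')]+o_P(d).$$

Suppose that some listed $v$ has $(v\cdot u)^2\ge p's$, and select one using $(u,\omega,x_{1:k'})$. Then $|a\cdot u|\ge|a|^2=p's$. For scalar $g\sim N(0,1)$, the mean $E\log\cosh(r+|a|g)$ increases with $|r|$. Conditionally on $(u,\omega,x_{1:k'})$, Chebyshev's inequality therefore gives
$$\log R(v)\ge(k''-k')\,\psi(p's)-o_P(d).$$
By (B.1), the probability that such a $v$ exists tends to zero. ∎

## Appendix C

We derive (5.2) from (5.1). Condition on the true signs and on $u$, and assume $|u|^2\le2s$. The constants below do not depend on $s$.

**Initial blocks.** Consider a block of length $k\asymp d/s^2$. Its data matrix is $X=zu^T+\Gamma$, where $\Gamma$ has independent standard normal entries. W.h.p.,
$$\|\Gamma^T\Gamma/k-I\|=O(\sqrt{d/k}),\qquad|\Gamma^Tz|\le2\sqrt{kd}.$$
Hence $\|X^TX/k-I\|=O(s)$, and
$$\sum_t(a\cdot x_t)^2=k|a|^2+O(d)\quad\text{uniformly for }|a|\le2\sqrt s.\tag{C.1}$$

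Let $f(r)=r^2/2-\log\cosh r$. Then $0\le f(r)\le r^4/12$ and $0\le f''\le1$, so $\sqrt{2f}$ is 1-Lipschitz. For $|a|\le\sqrt s$, put
$$\Phi(a)=\Big(\sum_t2f(a\cdot x_t)\Big)^{1/2}.$$
This function is $\sqrt s$-Lipschitz in $\Gamma$ and $\|X\|$-Lipschitz in $a$. Its mean is $O(s\sqrt k)=O(\sqrt d)$.

The ball $|a|\le\sqrt s$ has a net of mesh $s$ with at most $(3/\sqrt s)^d$ points. By Gaussian concentration and a union bound, $\Phi$ exceeds its mean on the net by at most $O(\sqrt{sd\log(3/s)})=O(\sqrt d)$ w.h.p. Leaving the net changes $\Phi$ by at most $s\|X\|=O(\sqrt d)$. Thus $\sum_tf(a\cdot x_t)=O(d)$ uniformly on the ball.

Together with (C.1), this shows that block $i$ contributes at least
$$-k_is\,|b-b_i|^2/2-O(d)$$
to the sum in (5.1). Because the bounds are uniform, $b$ and $b_i$ may depend on the block.

**Remaining observations.** These are conditionally independent of $a$, and they are assigned with $\bar\theta(t)=a$. Since $\log\cosh r\ge r^2/2-r^4/12$, each contributes a term with conditional mean at least
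$$\frac{(a\cdot u)^2}2-\frac{|a|^4}4-O(s^3).$$
By Chebyshev's inequality, their sum differs from its conditional mean by $o_P(d)$. Substituting $a=\sqrt s\,b$, $|u|^2\to s$ and $n_0s^2=d$ gives (5.2). ∎
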